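# A phase transition at the ROC curve for impure and improper class covers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $N$ independent observations from two densities on $\mathbb R^q$, let $\gamma$ be the least number of balls, centered at target observations, that cover a fraction $\alpha$ of the target class and at most a fraction $\beta\in(0,1)$ of the other class. For all densities, $\gamma$ stays bounded below the ROC curve and grows linearly above it. The remaining results assume regularity conditions, including a bounded Neyman–Pearson region with analytic boundary. Under a further curvature condition we find the order of $\gamma$ throughout the transition. On the curve itself it is $N^{(q-1)/(q+5)}$ for $q\ge3$, and $N^{1/4}$ or $N^{1/8}$ with equal limiting probabilities for $q=2$. For $q=1$ we obtain an explicit limit distribution. Our main result concerns heights $\delta$ above the curve with $\max(N^{-1/2},N^{-2/(q+2)})\ll\delta\ll1$. There $\gamma$ is asymptotic to a constant times $N\delta^{3/2}$, and the true operating point of every minimum cover lies asymptotically $\delta/3$ *below* the curve.

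*Keywords:* Class cover; Domination number; ROC curve; Phase transition; Overfitting

## 1. Relaxed class covers

Let $\mathscr X=\{X_1,\dots,X_n\}$ and $\mathscr Y=\{Y_1,\dots,Y_m\}$ be independent random samples from distributions $F,G$ with densities $f,g$ on $\mathbb R^q$. Write $F_n,G_m$ for the empirical measures. The dimension is fixed, $N:=n+m\to\infty$, and $n/N\to p\in(0,1)$. Balls are open and Euclidean. A finite union $U$ of balls is *constrained* if its centers belong to $\mathscr X$, and $\#U$ is the number of its balls.

**Definition.** An *$(\alpha,\beta)$-cover* is a constrained union $U$ with $F_n(U)\ge\alpha$ and $G_m(U)\le\beta$. The *cover number* $\gamma=\gamma(\alpha,\beta)$ is the least $\#U$ over all such covers.

Thus $\gamma(1,0)$ is the domination number of the class cover catch digraph of Priebe et al. (2001), who found its exact distribution for uniform data on the line. It satisfies a strong law and a central limit theorem on the line (DeVinney and Wierman, 2002; Xiang and Wierman, 2009), and a law of large numbers in higher dimensions (Ceyhan et al., 2021). Priebe et al. close by proposing $(\alpha,\beta)$-covers as a remedy for overfitting. We know of no earlier result on the distribution of $\gamma(\alpha,\beta)$.

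We show that this distribution is governed by the *ROC curve*
$$R(\beta):=\sup\{F(E):G(E)\le\beta\},$$
which is concave and hence continuous on $(0,1)$. Theorem 1 identifies the curve as a phase boundary for arbitrary densities. Under the conditions of Section 3, Theorem 2 gives the order of $\gamma$ near the curve. Theorem 3 gives, sufficiently far into the overfitting side of the transition, the exact asymptotic size and true performance of a minimum cover.

Fitting sets subject to an empirical false alarm constraint is Neyman–Pearson learning (Scott and Nowak, 2005). The exponent $2/3$ below is familiar from cube root asymptotics (Kim and Pollard, 1990) and from risk bounds under margin conditions (Massart and Nédélec, 2006). The scale $N^{-4/(q+5)}$ is the minimax rate of Mammen and Tsybakov (1999) for twice differentiable boundaries and margin exponent one. Vapnik–Chervonenkis bounds lose logarithms here, since unions of $k$ balls have VC dimension of order $k\log k$ for $q\ge4$ (Csikós et al., 2019). We replace them by geometric entropy estimates.

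Throughout, $c$ and $C$ denote positive constants that may depend on $q,f,g,p,\beta$, and $|E|$ is volume. "Whp" means with probability tending to one. We write $V\asymp_P W$ if $V/W$ and $W/V$ are bounded in probability. Integer parts are omitted.

## 2. Cover number off the ROC curve

**Definition.** A *bracket* is a pair of sets $E^-\subset E^+$, and its size is $|E^+\setminus E^-|$. Let $\mathscr H(k,T,x)$ be the logarithm of the least number of brackets of size at most $x$ such that every $U\cap T$ with $\#U\le k$ lies between the two sets of some bracket. The centers are arbitrary here.

**Lemma 1.** *Let $V$ be any union of balls of radius $r$, and $Q$ a rectangular box with all sides at least $r$. The points of $Q$ within distance $x$ of $\partial V$ have volume at most $C(x/r)|Q|$.*

**Proof.** Assume $x\le r/2$. Let $Z^u$ be the $u$-neighborhood of the set of centers within $2r$ of $Q$. The points in question lie in $Z^{r+2x}\setminus Z^{r-x}$. Now $|Z^{r+2x}|\le C|Q|$, and $u^{-q}|Z^u|$ is nonincreasing in $u$ (Kneser, 1951). □

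**Lemma 2.** (a) *Let $\varepsilon\le1/2$ and $v>0$. Suppose we are given at most $Ck$ sets, called pixels, and at most $Ck$ boxes of volume at most $\varepsilon^{-C}v/k$. Suppose that for each $U$ with $\#U\le k$ there are unions of pixels $V^-\subset V^+$ such that*

- *$V^-\subset U$ and $|V^+\setminus V^-|\le C\varepsilon v$;*
- *for each ball $B$ of $U$, the set $(B\cap T)\setminus V^+$ is covered by $C$ boxes.*

*Then $\mathscr H(k,T,C'\varepsilon v)\le C'k\log(1/\varepsilon)$.*

(b) *The hypothesis holds with $v=j|Q|$ if $T$ is covered by $j$ translates of a cube $Q$, and either $k\ge j\varepsilon^{-q}$ or $j\le C$. In particular, $\mathscr H(k,Q,\varepsilon|Q|)\le Ck\log(1/\varepsilon)$.*

**Proof.** (a) A quadratic polynomial $P$ with supremum norm one on a box satisfies $|P|\le\eta$ on at most a fraction $C\sqrt\eta$ of the box (Brudnyi and Ganzburg, 1973). Taking an $\eta$-net of such polynomials, we obtain $\varepsilon^{-C}$ brackets of size $\varepsilon v/k$ for the traces of all balls on one box. To bracket $U\cap T$, take the union of $(V^-,V^+)$ with at most $Ck$ of these $Ck\varepsilon^{-C}$ brackets. Their order is irrelevant, so there are at most $\varepsilon^{-C'k}$ choices.

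(b) If $k\ge j\varepsilon^{-q}$, divide the cubes into about $k$ congruent cubical pixels of side $\ell$. Let $V$ be the union of the balls of $U$ of radius at least $\ell/\varepsilon$. Let $V^-$ consist of the pixels contained in $V$, and $V^+$ of those meeting $V$, and apply Lemma 1. Every other ball meeting $T$ lies in a cube of side $5\ell/\varepsilon$ concentric with a pixel. If $k<j\varepsilon^{-q}$ and $j\le C$, use the $j$ cubes as boxes, with no pixels. □

**Theorem 1.** *Let $f,g$ be any densities, and fix $0<\beta<1$ and $0<\alpha\le1$.*

(i) *If $\alpha<R(\beta)$, there is a constant $k_0$ such that a.s. $\gamma\le k_0$ for all large $N$.*

(ii) *If $\alpha>R(\beta)$, there is a constant $c_0>0$ such that a.s. $c_0N\le\gamma\le N$ for all large $N$.*

**Proof.** (i) Choose an open set $O$ with $F(O)>\alpha$ and $G(O)<\beta$. There are finitely many balls $B(x_i,r_i)$, centered in the support of $F$ and with $B(x_i,2r_i)\subset O$, whose union has $F$-measure exceeding $\alpha$. Eventually each $x_i$ has an observation of $\mathscr X$ within $r_i/2$. By the strong law, the balls of radius $3r_i/2$ about these observations eventually form an $(\alpha,\beta)$-cover.

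(ii) By continuity of $R$, there is $\varepsilon>0$ such that every cover satisfies $(F_n-F)(U)>2\varepsilon$ or $(G-G_m)(U)>2\varepsilon$. Lemma 2 on a large cube and absolute continuity give $e^{C_\varepsilon k}$ brackets of $(F+G)$-measure $\varepsilon$ for all unions of $k$ balls. Hoeffding's inequality then gives $P[\gamma\le k]\le2e^{C_\varepsilon k-c\varepsilon^2N}$. Apply the Borel–Cantelli lemma. The upper bound is trivial. □

## 3. Cover number near the ROC curve

**Definition.** The triple $(f,g,\beta)$ is *regular* if $f$ and $g$ are bounded and have finite means, and the following hold for some $\lambda>0$, with $h:=f-\lambda g$.

1. The set $A:=\{h>0\}$ is bounded and open, and $G(A)=\beta\in(0,1)$.
2. Its boundary $\Sigma$ is a real-analytic hypersurface (a finite set if $q=1$), near which $f$ and $g$ are positive and continuously differentiable.
3. $|h(x)|\ge c\min(1,\operatorname{dist}(x,\Sigma))\,(f+g)(x)$ for all $x$.

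It is *nondegenerate* if $q=1$, or if $\rho_0\kappa_0<1$ at some $y_0\in\Sigma$. Here $\rho_0$ is the radius of the largest ball in $A$ touching $y_0$, and $\kappa_0$ is the largest principal curvature at $y_0$, with the sign that is positive for a ball.

For example, two normal densities are regular for every $\beta$ if the covariance of $G$ minus that of $F$ is positive definite. They are nondegenerate if the ellipsoid $A$ has a unique shortest axis.

We assume regularity from now on. Then $R(\beta)=F(A)$ by the Neyman–Pearson lemma, and $\nabla h\ne0$ on $\Sigma$. Let $\alpha=R(\beta)+\delta$ with $\delta=\delta_N\to0$. The empirical version of $\delta$ is
$$\Delta:=\alpha-F_n(A)-\lambda(\beta-G_m(A)).$$
By the central limit theorem, $\sqrt N(\Delta-\delta)$ is asymptotically normal with mean zero and variance
$$\sigma_0^2:=R(\beta)(1-R(\beta))/p+\lambda^2\beta(1-\beta)/(1-p).$$
In particular, $|\Delta|\asymp_P\bar\delta:=|\delta|+N^{-1/2}$.

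Put $\nu:=(F_n-F)-\lambda(G_m-G)$. The *noise* and the *excess* of a set are
$$\xi(U):=\nu(U)-\nu(A),\qquad \mathscr E(U):=\int_{U\triangle A}|h| .$$
They satisfy
$$F_n(U)-F_n(A)-\lambda(\beta-G_m(A))=\xi(U)-\mathscr E(U)-\lambda(\beta-G_m(U)).\tag{1}$$
Let $\Theta(k)$ be the maximum of (1) over constrained $U$ with $\#U\le k$ and $G_m(U)\le\beta$. Then
$$\gamma=\min\{k:\Theta(k)\ge\Delta\}.$$
The critical scales will be
$$w_*:=N^{-2/(q+5)},\qquad k_*:=N^{(q-1)/(q+5)}=Nw_*^3=w_*^{-(q-1)/2}.$$

Let $d$ be the signed distance to $\Sigma$, negative in $A$. Set $A_s:=\{d<s\}$ and $T_r:=\{|d|<r\}$. Fix a small $r_0>0$. Each $x\in T_{r_0}$ is uniquely $y+z\mathbf n(y)$, with *foot* $y\in\Sigma$, *level* $z=d(x)$ and outer normal $\mathbf n$. For any two points written in this form,
$$|x-x'|^2-(z-z')^2=|y-y'|^2+2\langle y-y',z\mathbf n(y)-z'\mathbf n(y')\rangle+zz'|\mathbf n(y)-\mathbf n(y')|^2.\tag{2}$$
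On $T_{r_0}$ the right side is $(1+O(|z|+|z'|))|y-y'|^2$.

**Lemma 3.** *If $r\le r_0$, $k\ge r^{-(q-1)/2}$ and $\varepsilon\le1/2$, then $\mathscr H(k,T_r,\varepsilon r)\le Ck\log(1/\varepsilon)$.*

**Proof.** We may take $\varepsilon$ small. Since $T_r$ is covered by $O(r^{1-q})$ cubes of side $r$, Lemma 2(b) applies if $q=1$ or $k\ge Cr^{1-q}\varepsilon^{-q}$. Assume the contrary, and let $c_1$ be a small constant. If $\varepsilon\le r^{c_1}$, Lemma 2(a) applies with $v=r$ and a single box containing $T_{r_0}$. So assume $\varepsilon>r^{c_1}$, and put
$$\ell:=\max(k^{-1/(q-1)},r/\varepsilon),\qquad\eta:=\varepsilon^{4q+4}.$$
Then $\ell\le\sqrt r$ and $1/k\le\ell^{q-1}\le\varepsilon^{-C}/k$. By the choice of $c_1$, the lengths $\varepsilon^{-C}\ell$ below are much smaller than $\eta$.

*Pixels.* Cover $\Sigma$ by $O(\eta^{1-q})$ graph charts of side $\eta$, with axes along principal directions at their centers. Use the level as last coordinate. For each chart and each $i\le q-1$, tile the part of $T_r$ over the chart by pixels whose sides are

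- $\varepsilon^{-2q}\ell$ in direction $i$;
- $\varepsilon^2\ell$ in the other tangential directions;
- $\varepsilon r$ in the normal direction.

There are $O(k)$ pixels in all. Let $D_i$ be the diagonal matrix of these sides. An *$i$-ball* is a ball in the coordinates that make these pixels unit cubes.

Given $U$, consider in each tiling the union of the $i$-balls of radius $1/\varepsilon$ contained in $U$. Put a pixel in $V^-$ if it is contained in this union, and in $V^+$ if it meets it. Lemma 1 gives $|V^+\setminus V^-|\le C\varepsilon r$.

*Claim.* If $B=B(x_0,\rho)$ is a ball of $U$ and $x\in(B\cap T_r)\setminus V^+$, then the foot of $x$ is within $\varepsilon^{-C}\ell$ of a strict local minimum of $|\cdot-x_0|$ on $\Sigma$.

Fix a chart containing $x$, and an index $i$. The largest $i$-ball about $x$ inside $B$ has radius less than $1/\varepsilon$, and touches $\partial B$ at some $x'$. The $i$-ball of radius $1/\varepsilon$ tangent at $x'$ on the same side contains $x$, so it is not contained in $B$. Write $\varphi=(|\cdot-x_0|^2-\rho^2)/(2\rho)$ in chart coordinates. Taylor's formula at $x'$ now forces
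$$\varepsilon|D_i\nabla\varphi(x')|\le\sup\lambda_{\max}(D_i\nabla^2\varphi D_i),\tag{3}$$
where the supremum is over the tangent $i$-ball.

Let $u$ be the component of $(x'-x_0)/\rho$ tangent to $\Sigma$ at the foot of $x'$. The left side of (3) is at least $c\varepsilon\max(\varepsilon^2\ell|u|,\varepsilon r)$, while $\|\nabla^2\varphi\|\le C/\min(\rho,1)$. Hence
$$|u|\le\varepsilon^{-C}\ell/\min(\rho,1).$$
If $\rho\le r_0/2$, then $\rho|u|$ is comparable to the distance between the feet of $x'$ and $x_0$. The foot of $x_0$ is then the required minimum.

If $\rho>r_0/2$, then $(\cdot-x_0)/\rho=\pm\mathbf n+O(\eta)$ over the doubled chart, at levels $O(r)$. There
$$\nabla^2\varphi=\operatorname{diag}(\rho^{-1}\mp\kappa_1,\dots,\rho^{-1}\mp\kappa_{q-1},\rho^{-1})+O(\eta),$$
where the $\kappa_i$ are the principal curvatures at the center of the chart. So (3) gives
$$c\varepsilon^2r\le\varepsilon^{-4q}r\big((\rho^{-1}\mp\kappa_i)_++C\eta\big)+C\varepsilon^4r .$$
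Thus $\rho^{-1}\mp\kappa_i\ge\varepsilon^{4q+3}$, and this holds for every $i$. The restriction of $\varphi$ to $\Sigma$ is therefore strongly convex on the doubled chart, with modulus $\varepsilon^{4q+3}/2$. Its gradient at the foot of $x'$ is $O(|u|)$. The claim follows.

*Boxes.* The set of strict local minima is countable and globally subanalytic, jointly with $x_0$. Such sets are finite, with cardinality bounded uniformly in the parameter (van den Dries and Miller, 1996). For each $y$ in an $\ell$-net of $\Sigma$, enclose the points of $T_r$ with foot within $\varepsilon^{-C}\ell$ of $y$ in a box. Since $\ell^2\le r$, its volume can be taken at most $\varepsilon^{-C'}r/k$. Lemma 2(a) completes the proof. □

A *configuration* is the union of finitely many balls with a nonrandom set $A'=A'_N$, possibly empty. Only the balls count in $\#U$. Given a nonrandom $w=w_N\to0$ with $w\ge w_*$, put
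$$k:=Nw^3,\qquad \|U\|:=\mathscr E(U)/w^2+\#U/k .$$

**Lemma 4.** (a) *For every $\theta>0$, $\ \sup_U(w^{-2}|\xi(U)|-\theta\|U\|)\le O_P(1)$.*

(b) *Let $U,U'$ be random configurations, possibly with different $A'$, such that $\|U\|+\|U'\|=O_P(1)$. If $|(U\triangle U')\cap T_{Mw}|=o_P(w)$ for every fixed $M$, then $\xi(U)-\xi(U')=o_P(w^2)$.*

(c) *If $\|U\|=O_P(1)$, then $G_m(U)-G(U)=O_P(N^{-1/2}+w^2)$, which is $o_P(w)$.*

**Proof.** We use the following inequality (van der Vaart and Wellner, 1996, Lemma 3.4.2). Suppose a class of functions bounded by one has second moments at most $x$, and $L_2$ bracketing integral $I$ up to $\sqrt x$. Then the expected supremum of its absolute centered empirical means, over $n$ observations, is at most $C(I/\sqrt n+I^2/(nx))$.

Applied to each sample, this gives
$$E\sup|\nu(U\cap T)-\nu(U'\cap T)|\le C\big(\sqrt{jx\Lambda/N}+j\Lambda/N\big),\qquad\Lambda:=\log(2+v/x).\tag{4}$$
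The supremum is over configurations with at most $j$ balls and $(F+G)((U\triangle U')\cap T)\le x$. The nonrandom set $T$ may be

- a subset of a cube $Q$, with $v=|Q|$, by Lemma 2;
- a subset of $T_r$, with $v=r\le r_0$ and $j\ge r^{-(q-1)/2}$, by Lemma 3;
- arbitrary, with $v=1$, by Lemma 2 on a cube of side $1/\varepsilon$, outside which $F+G$ has mass $O(\varepsilon)$.

We deduce that for $e\ge w$ and $k\le j\le Ne^3$,
$$E\sup\{|\xi(U)|:\#U\le j,\ \mathscr E(U)\le e^2\}\le C\sqrt{je/N}.\tag{5}$$
For $e\ge r_0$, use (4) with $v=1$ and the bound $|\xi|\le C$. Otherwise split $\mathbb R^q$ into $T_e$, the shells $2^{i-1}e\le|d|<2^ie$ within $T_{r_0}$, and the remainder. By regularity, $U\triangle A$ has mass $O(2^{-i}e)$ in the $i$th piece. Apply (4) there with $U'=A$ and $\Lambda\le C(i+1)$, and sum. This proves (5). It also shows that the complement of $T_{Me}$ contributes at most $C(M^{-1/3}+e\log^2(1/e))\sqrt{je/N}$.

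For (a), apply (5) with $j=4^ik$ and $e=2^iw$. By Markov's inequality, the probability that some $U$ with $\|U\|\le4^i$ has $|\xi(U)|>\theta4^{i-1}w^2$ is at most $C2^{-i/2}/\theta$, which is summable. Part (c) is the same argument for the second sample alone.

For (b), restrict to the event that both norms are below a large constant. The complement of $T_{Mw}$ contributes $O(M^{-1/3}+o(1))w^2$ in expectation. Inside $T_{Mw}$ use (4) with $x=\varepsilon w$. Let $N\to\infty$, then $\varepsilon\to0$, then $M\to\infty$. □

We shall also use the Efron–Stein inequality in the following form. Suppose that replacing one observation changes a statistic by at most $C/N$, and only when the old or the new value lies in $T$. Then its variance is at most $C|T|/N$.

**Lemma 5.** *Whp the following hold for all $w_*\le x\le r_0/16$.*

(a) *For $|s|\le r_0/8$ there is a constrained $U$ with $A_{s-x}\subset U\subset A_s$ and $\#U\le Cx^{-(q-1)/2}$.*

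(b) *To any constrained $U$ with $G_m(U)\le\beta$ one can add at most $Cx^{-(q-1)/2}$ constrained balls inside $A_{2x}$, so that exactly $\lfloor\beta m\rfloor$ points of $\mathscr Y$ are covered.*

**Proof.** Whp every point of $T_{r_0}$ is within $N^{-1/(q+1)}=o(\sqrt{w_*})$ of $\mathscr X$. Choose observations at levels $-r_0/2+o(1)$ whose feet form a $c\sqrt x$-net of $\Sigma$. Give each such observation $X$ the radius $s-d(X)$. These balls lie in $A_s$, and by (2) they cover $\{-r_0/2\le d<s-x\}$. Since $f>0$ on $A$, whp boundedly many further constrained balls in $A_{-r_0/4}$ cover $\{d\le-r_0/2\}$. This proves (a).

For (b), note that whp $G_m(A_{w_*})>\beta$. Take the balls of (a) with $s=2x$, and grow them from radius zero one at a time. Almost surely the points of $\mathscr Y$ enter singly, so we can stop at the required count. □

Suppose now that $w/w_*\to\infty$. Let $U$ be constrained, with $\|U\|=O_P(1)$, $G(U)=\beta+o_P(w)$, and $G_m(U)\le\beta$ whp. Then
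$$\Theta(\#U+Ck_*)\ge\xi(U)-\mathscr E(U)-o_P(w^2).\tag{6}$$
Indeed, apply Lemma 5(b) with $x=w_*$. The excess increases by at most $Cw_*^2$. The added set has $G$-measure $o_P(w)$ by Lemma 4(c), so Lemma 4(b) controls the change in noise. Now use (1).

**Lemma 6.** *If $q\ge2$ and the triple is nondegenerate, every union $U$ of $j\ge1$ balls has $\mathscr E(U)\ge cj^{-4/(q-1)}$.*

**Proof.** We may assume that $\mathscr E(U)$ is small. Consider a sequence of balls $B$ with $\int_{B\setminus A}|h|\to0$ and $\operatorname{dist}(B,y_0)\to0$. Since $A$ is bounded, every subsequential limit is either the point $y_0$ or a ball in $A$ touching $y_0$. Thus any ball of $U$ coming close enough to $y_0$ has bounded radius $\rho$ and center $y'+z'\mathbf n(y')$, with $y'$ near $y_0$ and $z'$ near $[-\rho_0,0]$.

Since $\rho_0\kappa_0<1$, the right side of (2) is comparable to $|y-y'|^2$ for $x$ in a fixed neighborhood of $y_0$. There the section of the ball at level $z$ lies between discs about $y'$ of radii $c\sqrt{u(z)_+}$ and $C\sqrt{u(z)_+}$, where $u(z)=\rho^2-(z-z')^2$.

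Let $s>0$ be small and $z\in[-2s,-s]$. If $z'+\rho\le3s$, the section has area $O(s^{(q-1)/2})$. If $z'+\rho>3s$ and $u(z)>0$, concavity gives $u(z+3s)\ge u(z)/5$. By Vitali's covering lemma, the balls of this second kind cover at level $z$ at most $C$ times the area that they cover at level $z+3s$.

Integrate over $z$, above a small fixed neighborhood of $y_0$. Since $|h|\ge cs$ at all these levels,
$$cs\le C\mathscr E(U)/s+Cjs^{(q+1)/2}.$$
Take $s$ to be a small multiple of $j^{-2/(q-1)}$. □

**Lemma 7.** *Let the triple be nondegenerate, and let $1\le k=o(N)$ be nonrandom.*

(a) *$\Theta(k)\le O_P\big(((k+k_*)/N)^{2/3}\big)-ck^{-4/(q-1)}$, the last term being absent if $q=1$.*

(b) *If $q\ge2$, $k\to\infty$ and $k\le k_*$, then $\Theta(k)\ge-O_P(k^{-4/(q-1)})$.*

(c) *If $k/k_*\to\infty$, then $\Theta(k)\ge c(k/N)^{2/3}$ whp.*

**Proof.** Part (a) follows from (1), Lemma 4(a) with $\theta=1/2$ and $Nw^3=k+k_*$, and Lemma 6.

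For (b), put $x=Ck^{-2/(q-1)}$. Whp $G_m(A_{-x})<\beta$. Lemma 5 therefore gives a constrained $U$ with $\#U\le k$ and $A_{-2x}\subset U\subset A_{2x}$ that covers $\lfloor\beta m\rfloor$ points of $\mathscr Y$. Its excess is $O(x^2)$, and Lemma 4(a) with $w=w_*$ gives $\xi(U)=O_P(x^2)$.

For (c), put $w=(k/N)^{1/3}$, $x=\theta w$ and $v=x/k$, with $\theta$ a small constant. Choose $s$ with $G(A_s)=\beta-x$. We first find $2k$ nonrandom balls whose parts outside $A_s$ are disjoint, lie in $T_{Cx}$, and have $G$-measure $v$ each, with $C$ independent of $\theta$. Choose a large $C_2$, and then a large $C_1$.

*Case $v\le C_1x^q$.* Take disjoint balls in $A_{s+Cx}\setminus A_s$.

*Case $v>C_1x^q$.* Here $q\ge2$. Choose $2k$ points of $\Sigma$ at mutual distances at least $\ell=ck^{-1/(q-1)}$. On the normal through each, center a ball of radius $\rho=\ell^2/(20C_2x)$ whose top is at level $s+C_2x$. Then $\rho\ge C_2x$, and $\rho\to0$ because $k/k_*\to\infty$. By (2), the parts outside $A_s$ are disjoint and have $G$-measure at least $cC_2x\ell^{q-1}\ge v$. Shrink the radii to obtain equality.

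Pair the balls. From each pair keep the one whose part outside $A_s$ has the larger value of $\nu$, and let $U$ be the union of $A_s$ and the kept balls. Then $G(U)=\beta$ and $\mathscr E(U)\le C\theta^2w^2$. Since $Nv\to\infty$, the central limit theorem gives
$$E\xi(U)\ge ck\sqrt{v/N}=c\sqrt\theta\,w^2.$$
The variance is $O(w/N)=o(w^4)$. For small $\theta$, therefore, $\xi(U)-\mathscr E(U)\ge cw^2$ whp.

It remains to make $U$ constrained. Replace $A_s$ by the union of Lemma 5(a) with precision $w_*$. In the first case, since $Nv\to\infty$, all but $o_P(k)$ centers are within $o(v^{1/q})$ of $\mathscr X$. Move these to $\mathscr X$ and delete the other balls. In the second case $\ell\ge c_\theta N^{-1/(q+2)}$, so whp every center is within $o(\ell)$ of $\mathscr X$. Move it there and adjust the radius to keep the top level unchanged. By (2), the part outside $A_s$ changes by volume $o(v)$.

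In both cases $U$ changes by volume $o_P(w)$, within $T_{Cw}$. Finally, discard a fraction of the kept balls that tends to zero slowly enough to ensure $G_m(U)\le\beta$ whp. Lemma 4(b) and (6) give $\Theta(2k)\ge cw^2$ whp. Replace $k$ by $k/2$. □

**Theorem 2.** *Let $(f,g,\beta)$ be regular and nondegenerate, and let $\delta\to0$. Then $\gamma\asymp_P\Gamma(\Delta)$, where*
$$\Gamma(x):=\begin{cases}Nx^{3/2},&x>N^{-4/(q+5)},\\ N^{(q-1)/(q+5)},&|x|\le N^{-4/(q+5)},\\ |x|^{-(q-1)/4},&x<-N^{-4/(q+5)}.\end{cases}$$

**Proof.** Let $\omega\to\infty$ arbitrarily slowly. Passing to subsequences, we may assume that $\bar\delta/w_*^2$ is bounded or tends to infinity. Recall that $|\Delta|\asymp_P\bar\delta$ and $\gamma\ge1$.

In the bounded case, Lemma 7(a) and (c) give $k_*/\omega\le\gamma\le\omega k_*$ whp. In the other case, on $\{\Delta>0\}$, the same two parts put $\gamma$ within a factor $\omega$ of $N\bar\delta^{3/2}$. On $\{\Delta<0\}$ with $q\ge2$, parts (a) and (b) put it within a factor $\omega$ of $\bar\delta^{-(q-1)/4}$. On $\{\Delta<0\}$ with $q=1$, part (c) gives $\gamma\le\omega$. □

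### 3.1. Main result

The exact asymptotics involve one constant for each dimension. We define it by the usual superadditivity argument for Euclidean functionals (see Yukich, 1998). Let $W$ be Gaussian white noise on $\mathbb R^q$, and set
$$\Psi_L(\mu):=L^{-q}E\sup_U\big(W(U)+\mu|U|-\#U\big),$$
where $U$ ranges over finite, possibly empty, unions of balls contained in $[0,L]^q$. Solutions in disjoint subcubes can be combined, so $\Psi_L(\mu)\to\Psi(\mu):=\sup_L\Psi_L(\mu)$ as $L\to\infty$. Finitely many balls can nearly fill a cube, so $\Psi(\mu)\ge\mu_+$. Define
$$a_q:=\int_{-\infty}^\infty(\Psi(\mu)-\mu_+)\,d\mu .$$
This is positive, because $\Psi(0)>0$ and $\Psi(\mu)\ge\Psi(0)-|\mu|$.

The densities enter through the surface integrals (sums if $q=1$)
$$K:=\int_\Sigma\frac{\sigma^4}{|\nabla h|},\qquad K':=\int_\Sigma\frac{g^2}{2|\nabla h|},\qquad\text{where }\sigma^2:=\frac fp+\frac{\lambda^2g}{1-p}.$$
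With $k=Nw^3$ as before, and parameters $t,b>0$ and $s\in\mathbb R$, put
$$J_{t,b,s}(U):=\frac{\xi(U)}{w^2}-t\frac{\#U}{k}-b\frac{\mathscr E(U)}{w^2}-s\frac{G(U)-\beta}{w}.$$

**Lemma 8.** *The constant $a_q$ is finite. If $w\to0$ and $Nw^{q+2}\to\infty$, then*
$$\sup_UJ_{t,b,s}(U)\to\Phi(t,b,s):=\frac{a_qK}{bt^2}+\frac{K's^2}{b}$$
*in probability, whether $U$ ranges over all finite unions of balls or over the constrained ones.*

**Proof.** Put $\ell:=(Nw^2)^{-1/q}$. Then $\ell=o(w)$, $k\ell^q=w$ and $w/w_*\to\infty$. Regularity gives $|G(U)-\beta|\le C\sqrt{\mathscr E(U)}$. Hence by Lemma 4(a),
$$J(U)\le O_P(1)-c\|U\|\tag{7}$$
uniformly over configurations. With $\mu:=bh-swg$,
$$w^2J(U)=\xi(U)+\int(1_U-1_A)\mu-\frac{t\,\#U}{Nw}.$$

*Step 1: a problem that splits over cubes.* Fix $L$ and $M$. Consider the cubes $Q$ of a grid of side $L\ell$ that lie in $T_{Mw}$. Let $S$ be the supremum of $J$ over configurations made of $A_{-Mw}$ and of balls each contained in one of these cubes. Then
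$$w^2S=\sum_QZ_Q+\xi(A_{-Mw})-\int_{A\setminus A_{-Mw}}\mu,\qquad Z_Q:=\sup_{U\subset Q}\Big(\nu(U)+\int_U\mu-\frac{t\,\#U}{Nw}\Big).$$
By the Efron–Stein inequality, $w^2S$ has variance $O(w/N)=o(w^4)$. So it suffices to find its mean.

Take any sequence of cubes whose corners $x_Q$ satisfy $x_Q\to y\in\Sigma$ and $d(x_Q)/w\to z$. On these cubes,
$$\mu/w\to\bar\mu:=-b|\nabla h(y)|z-sg(y).$$
For fixed $j$, the process $Nw\,\nu(x_Q+\ell U)$, indexed by unions of $j$ balls in $[0,L]^q$, converges in distribution to $\sigma(y)W(U)$. Indeed, the covariances converge, each observation contributes $O(w)$, and (4) gives asymptotic equicontinuity.

The supremum $Y_j$ of the absolute value of this process has mean at most $C(\sqrt j+wj)$ by (4), and variance at most $C$. These constants may depend on $L$ and $M$. For large $j_0$ and $N$, restricting to $j_0$ balls therefore lowers $E[NwZ_Q]$ by at most
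$$\sum_{j=j_0,2j_0,4j_0,\dots}E(Y_{2j}+C-tj)_+\le C/j_0 .$$
Thus $E[NwZ_Q]$ converges to its Gaussian counterpart. By scaling, this equals $L^q(\sigma^2/t)\Psi_{L'}(t\bar\mu/\sigma^2)$, where $L'=L(\sigma/t)^{2/q}$. Summing over the cubes,
$$S\to\int_\Sigma\int_{-M}^M\Big[\frac{\sigma^2}{t}\Psi_{L'}\Big(\frac{t\bar\mu}{\sigma^2}\Big)-\bar\mu\,1\{z<0\}\Big]dz\,dy$$
in probability.

Let $L\to\infty$, using $0\le\Psi_{L'}\le\Psi$ and Fatou's lemma, and then let $M\to\infty$. On adding and subtracting $\bar\mu_+$, the inner integral becomes
$$\frac{a_q\sigma^4}{bt^2|\nabla h|}+\frac{s^2g^2}{2b|\nabla h|}.$$
So the iterated limit is $\Phi$.

Now let $M$ and $L\ge M^9$ tend to infinity with $N$, slowly enough that $S\to\Phi$ in probability, and that the errors below which vanish for fixed $L,M$ still vanish. By (7), $\Phi$ is finite, and hence so is $a_q$.

*Step 2: the constrained supremum is at least $S-o_P(1)$.* Take a configuration within $o(1)$ of attaining $S$. Its norm is $O_P(1)$ by (7). Replace $A_{-Mw}$ by $O(k_*)=o(k)$ constrained balls, using Lemma 5(a) with precision $w_*$.

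The probability that some point of a given cube is farther than $\ell w^{1/q}$ from $\mathscr X$ is at most $CL^qw^{-1}e^{-c/w}$. Delete the balls in such cubes, and move all other centers to their nearest observations. Each moved ball changes by volume at most $CL^{q-1}\ell^qw^{1/q}$.

Altogether the configuration changes by volume $o_P(w/M)$, in a region where $|\mu|\le CMw$. By Lemma 4(b), $J$ decreases by at most $o_P(1)$.

*Step 3: the unconstrained supremum is at most $S+o_P(1)$.* Take $U$ within $o(1)$ of attaining it. By Step 2 and (7), $\|U\|=O_P(1)$. Let $V$ be the union of its balls of radius at least $L^{1/2}\ell$. Consider the balls of radius $\sqrt q\,L^{1/4}\ell$ centered on a grid of mesh $L^{1/4}\ell$, and replace $V$ by those of them that it contains. Then delete every ball not contained in one of the cubes $Q$, and add $A_{-Mw}$. The result $U'$ is admissible for $S$.

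We have $\#U'\le\#U+CML^{-1/4}k$. In each cube, the replacement loses a fraction $O(L^{-1/4})$ of the volume, by Lemma 1. The deletions affect only a boundary layer of relative volume $O(L^{-1/2})$. Therefore
$$|(U\triangle U')\cap T_{Mw}|\le CML^{-1/4}w+CL\ell=o(w/M).$$
Outside $T_{Mw}$, the set $U'$ agrees with $A$, which maximizes the integral of $\mu$ there. It follows that $\|U'\|=O_P(1)$, and Lemma 4(b) gives $J(U')\ge J(U)-o_P(1)$. □

**Theorem 3.** *Let $(f,g,\beta)$ be regular and let $\delta\to0$. If $q\ge2$, assume also that $N^{2/(q+2)}\delta\to\infty$. Then, on the event $\{\Delta>0\}$,*
$$\gamma=(1+o_P(1))\,\frac{2N\Delta^{3/2}}{\sqrt{27a_qK}},$$
*and, uniformly over all minimum $(\alpha,\beta)$-covers $U$,*
$$R(G(U))-F(U)=\big(\tfrac13+o_P(1)\big)\Delta .$$
*If $\sqrt N\delta\to\infty$, as is automatic for $q\ge2$, then $\Delta>0$ whp and $\Delta$ may be replaced by $\delta$.*

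**Proof.** Write $a=a_qK$. We first use a standard convexity argument. The function $\sup_UJ_{t,b,s}(U)$ is convex in $(t,b,s)$, so the convergence in Lemma 8 is locally uniform in probability. Suppose that $J_{t,1,s}(U)\ge\Phi(t,1,s)-o_P(1)$. As a function of the parameters, $J(U)$ is affine and lies locally below $\Phi+o_P(1)$. Its gradient must therefore approach that of $\Phi$:
$$\frac{\#U}{k}=\frac{2a}{t^3}+o_P(1),\quad\frac{\mathscr E(U)}{w^2}=\frac a{t^2}+K's^2+o_P(1),\quad\frac{G(U)-\beta}{w}=-2K's+o_P(1).\tag{8}$$
This also holds for random $t\asymp_P1$.

Next we show that, for $w$ as in Lemma 8,
$$\Theta(k)=(1+o_P(1))(27a/4)^{1/3}(k/N)^{2/3}.\tag{9}$$
Take $t=(2a)^{1/3}$, so that $a/t^2+t=(27a/4)^{1/3}$. By (1), $\Theta(k)/w^2\le\sup_UJ_{t,1,0}(U)+t$, which gives the upper bound.

For the lower bound, take a constrained near-maximizer $U$ of $J_{t,1,s}$ with $s>0$. By (8) and Lemma 4(c), $G_m(U)\le\beta$ whp. This remains true if $s\downarrow0$ slowly enough with $N$. Then $\#U=(1+o_P(1))k$, $G(U)=\beta+o_P(w)$, and
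$$\xi(U)-\mathscr E(U)=(a/t^2+t+o_P(1))w^2.$$
Apply this and (6) with $(1-\varepsilon)k$ in place of $k$, and let $\varepsilon\to0$. This proves (9).

Now take $w=\sqrt{\bar\delta}$. The hypotheses give $Nw^{q+2}\to\infty$, and $\Delta\asymp_Pw^2$ on $\{\Delta>0\}$. Since $\Theta$ is monotone, (9) holds uniformly for arguments between any two fixed positive multiples of $Nw^3$. Inverting it gives the formula for $\gamma$.

Let $U$ be a minimum cover, and define $t$ by $\Delta=3aw^2/t^2$. By (1), $\xi(U)-\mathscr E(U)\ge\Delta$. The formula for $\gamma$ reads $\#U/k=2a/t^3+o_P(1)$. Hence $J_{t,1,0}(U)\ge a/t^2-o_P(1)$, and (8) yields
$$\mathscr E(U)=(\tfrac13+o_P(1))\Delta,\qquad G(U)-\beta=o_P(w),$$
uniformly in $U$.

Finally, $\mathscr E(U)=R(\beta)+\lambda(G(U)-\beta)-F(U)$. The Neyman–Pearson lemma and the sets $A_s$ give $R(\beta+x)=R(\beta)+\lambda x+O(x^2)$. Thus $R(G(U))-F(U)=\mathscr E(U)+o_P(w^2)$. □

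### 3.2. Covers on the curve

In one dimension, the supremum defining $\Psi_L$ is the upward truncated variation of Brownian motion with drift. Its growth rate is known (see Łochowski and Miłoś, 2013). We include a short derivation.

**Lemma 9.** *For $q=1$ we have $\Psi(\mu)=\mu/(1-e^{-2\mu})$ for $\mu\ne0$, and $a_1=\pi^2/12$.*

**Proof.** Let $B(x)=W([0,x])+\mu x$, let $V(x)$ be the optimal value on $[0,x]$, and put $I(x)=\max_{y\le x}(V(y)-B(y))$. The best value with a last interval ending at $x$ is $B(x)+I(x)-1$, and $V$ is the positive part of its running maximum.

Thus $D:=V-B-I+1$ stays in $[0,1]$. The continuous process $V$ increases only when $D=0$, and $I$ increases only when $D=1$. Choose $\varphi$ with $\varphi'(z)=(1-e^{-2\mu(1-z)})/\mu$, so that $\varphi'(1)=0$ and $\varphi''/2-\mu\varphi'=-1$. Itô's formula for $\varphi(D)$ gives $\varphi'(0)EV(L)=L+O(1)$. This is the first assertion, and
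$$a_1=2\int_0^\infty\frac{\mu}{e^{2\mu}-1}\,d\mu=\frac{\pi^2}{12}.\qquad\square$$

**Corollary 1.** *Let $(f,g,\beta)$ be regular and nondegenerate, and let $\alpha=R(\beta)$.*

(i) *If $q=1$, then, with $Z$ standard normal,*
$$N^{-1/4}\gamma\ \xrightarrow{\ d\ }\ \frac{4\sigma_0^{3/2}}{3\pi\sqrt K}\,Z_+^{3/2}.$$

(ii) *If $q=2$, then $\gamma\asymp_PN^{1/4}$ on $\{\Delta>0\}$ and $\gamma\asymp_PN^{1/8}$ on $\{\Delta<0\}$. Each event has limiting probability $1/2$.*

(iii) *If $q\ge3$, then $\gamma\asymp_PN^{(q-1)/(q+5)}$.*

**Proof.** Here $\sqrt N\Delta$ converges in distribution to $\sigma_0Z$. Since $N^{-1/2}\le N^{-4/(q+5)}$ exactly when $q\ge3$, Theorem 2 gives (ii) and (iii). For (i), use Theorem 3 and Lemma 9 on $\{\Delta>0\}$, and Theorem 2 on the complement. □

## 4. Discussion

Theorem 3 puts an exact price on overfitting. In its range, a minimum cover that beats the ROC curve by $\Delta$ on the training sample falls short of it by $\Delta/3$ in the population. The ratio depends on neither the dimension nor the densities. For linear least squares models, by contrast, the gain in fit and the loss in risk are equal to first order, which is the basis of the slope heuristic of Birgé and Massart (2007).

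Our lower bounds on $\gamma$ allow arbitrary centers, while our constructions use centers in $\mathscr X$. All three theorems therefore hold for unconstrained covers as well, with the same constant in Theorem 3.

Several questions remain open. For $q\ge2$ we do not know the value of $a_q$, and for $\delta=O(N^{-2/(q+2)})$ we obtain only the order of $\gamma$. We have not proved that $\gamma/N$ converges at a fixed point above the curve. The case $F=G$ is covered by Theorem 1, with $R(\beta)=\beta$, but it is not regular and its transition needs a separate analysis.
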